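# Counting Outliers at the Extensive BBP Transition: The Error Exponent 3/32

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of extensive rank separates from the noise spectrum along a generalized Baik–Ben Arous–Péché (BBP) line. We ask how reliably its components can be counted on and below this line. We study real $p\times q$ matrices $W=W_0+M$ with i.i.d. Gaussian noise of known variance and one degenerate signal singular value of known size. We assume $p/q\to\mathcal A>1$ and that $r/q$ has a limit in $(0,1)$. On the critical line, the smallest possible error in deciding whether $\operatorname{rank}W_0$ exceeds $r$ is $q^{-3/32+o(1)}$. At a vanishing relative distance $\delta$ below the line it is $\max(\delta,q^{-1/2})^{3/16+o(1)}$. At a fixed distance its limit is an explicit function of the probability that a Brownian excursion stays inside a planar domain. A linear spectral statistic attains these errors.

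## I. Introduction

The number of components in a noisy matrix is usually found by counting the singular values above a gap. For weak signals the gap closes and this rule fails. The data may nevertheless determine the number.

For signals of finite rank the situation is well understood. Below the BBP threshold [2], the log-likelihood ratio between two ranks has a Gaussian limit, and the best test errs with positive probability [3–5]. For a single spike in a Wigner matrix at the threshold, the variance of this ratio grows logarithmically with the dimension [6].

Forner, Maloney and Rosenow [1] mapped the phase diagram for a degenerate signal whose rank $r$ is proportional to the dimension; see also [7]. Their phase boundary marks the splitting of the limiting density into two bulks. That density is the same for ranks $r$ and $r+1$, so it does not say whether the two can be told apart.

Here we determine the optimal error of this decision, for strictly rectangular real Gaussian noise and known signal and noise strengths. In the one-bulk phase it has a positive limit, which we compute. We then find its decay exponent along every approach to the phase boundary from below, and in the critical window. On the boundary the decision is reliable, but its error decays only as $q^{-3/32+o(1)}$.

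The limiting density is due to Dozier and Silverstein [8]. Exact separation theorems [9] settle the count when a gap is open, and local statistics at a closing gap are studied in [10]. None of these results bounds the error of an arbitrary test.

Our proof borrows several tools: the coupling of eigenvalue diffusions through a common noise [11], Bourgade's observable for their difference [12], local laws along characteristics [13], and coupling by change of measure [15]. The closest argument is that of Chen and Li [14], who combine a coupling with Gaussian smoothing to show that a spectrum is close to the GOE spectrum in total variation. Our problem differs in two ways. First, the two laws become mutually singular, so we must steer them together at the least possible cost. Second, that cost is only of order $\log q$, so the usual logarithmic losses must be removed near the closing gap.

## II. Model

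Let $W=W_0+M$, where the entries of $M$ are independent $\mathcal N(0,\sigma^2/p)$ variables and every nonzero singular value of $W_0$ equals $\vartheta$. The numbers $\sigma,\vartheta$ are known and the singular vectors are not. We assume that $c=q/p$ and $\tilde r=r/q$ have limits in $(0,1)$. All formulas are evaluated at the finite-size values of $c$ and $\tilde r$.

The quantity of interest is
$$\mathrm{err}_q=\inf_{\mathcal E}\Big[\sup_{\operatorname{rank}W_0\le r}\mathbb P(W\in\mathcal E)+\sup_{\operatorname{rank}W_0>r}\mathbb P(W\notin\mathcal E)\Big].\tag{1}$$
We rescale to $\vartheta=1$, so that the noise level becomes $T=\sigma^2/\vartheta^2$.

Let $\rho_t$ be the deterministic eigenvalue law of $W^\top W$ at noise level $t$, with Green function $G_t(z)=\int\rho_t(d\lambda)/(z-\lambda)$. Thus $G_0(\omega)=(1-\tilde r)/\omega+\tilde r/(\omega-1)$. For large $\omega$, the self-consistency equation of [1, 8] has the parametric solution
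$$z=\Phi_t(\omega):=\omega(1+ctG_0)^2+t(1-c)(1+ctG_0),\qquad G_t(z)=\frac{G_0}{1+ctG_0}.\tag{2}$$

Put $v=\operatorname{Im}\omega$, $B=\tilde r/|\omega-1|^2$ and $A=B+(1-\tilde r)/|\omega|^2$. Inserting $G_0=\bar\omega A-B$ gives
$$\operatorname{Im}\Phi_t(\omega)=v(1-t\kappa_+)(1-t\kappa_-),\qquad \kappa_\pm=cB\pm\sqrt{c^2|\omega|^2A^2+c(1-c)A}.\tag{3}$$
We call $\mathsf t(\omega)=1/\kappa_+(\omega)$ the lifetime of $\omega$. In the upper half-plane $\mathbb H$ we define
$$D_t=\{\mathsf t<t\},\qquad\gamma_t=\{\mathsf t=t\},$$
in analogy with Biane's description of the semicircular case [16].

Appendix A shows that $\Phi_t$ maps $\gamma_t$ onto the set where the density is positive. It also shows that $\mathsf t$ has a unique maximum $t_c=\mathsf t(u_*)$ on $(0,1)$. The domain $D_t$ has two components for $t<t_c$ and one for $t>t_c$. The phase boundary of [1] is therefore $\vartheta_{\rm crit}^2=\sigma^2/t_c$. We measure the distance from it by
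$$\delta=1-\vartheta^2/\vartheta^2_{\rm crit}=1-t_c/T.$$

## III. Error Probability Across the Transition

For $t>t_c$, let $\psi$ be a conformal map of $D_t$ onto $\mathbb H$ that is finite on $[0,1]$, and set
$$\mathcal P(t)=\frac{\psi'(0)\,\psi'(1)}{(\psi(1)-\psi(0))^2}.$$
This number does not depend on the choice of $\psi$. It is the probability that a Brownian excursion from $0$ to $1$ in $\mathbb H$ stays in $D_t$ [17].

**Theorem.** *Consider the model of Sec. II as $q\to\infty$.*

*(a) If $\delta$ has a limit in $(0,1)$, then*
$$\mathrm{err}_q=\operatorname{erfc}\Big(\tfrac14\sqrt{-\log\mathcal P(T)}\Big)+o(1).$$

*(b) If $\delta\to0$ and $\delta\ge-Cq^{-1/2}$ for a fixed $C$, then*
$$\mathrm{err}_q=\max(\delta,q^{-1/2})^{3/16+o(1)}.$$
*In particular, $\mathrm{err}_q=q^{-3/32+o(1)}$ on the critical line.*

Three remarks help to interpret the result.

1. If one formally sets $\tilde r=0$, then $D_T$ is a half-disc of radius $T\sqrt c$ and $\mathcal P=1-\vartheta^4/(c\sigma^4)$. Part (a) becomes the known finite-rank formula [4, 5].
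2. That formula vanishes with exponent $1/16$ in $\delta$. At extensive rank the exponent is three times larger, because the excursion must cross a neck of width $\sqrt\delta$ between two wedges of angle $\pi/3$.
3. An observer can always add noise, so $\mathrm{err}_q\le q^{-3/32+o(1)}$ throughout the two-bulk phase.

The proof treats the noise level as time. A potential-theory problem in $D_t$ gives a linear statistic whose mean shifts by an amount $I$ when the rank increases, and whose variance is asymptotically at most $I$. This yields the upper bounds. For the lower bounds, the gradient of the same statistic serves as a force that pushes the two spectra together. When each spectrum moves halfway, the cost is a factor $e^{-I/8}$ in probability, to leading order in the exponent.

## IV. Optimal Test and Matching Coupling

Let $n_0$ be a fixed power of $\log q$, at least $(\log q)^{1/4}$. Define
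$$\tau_0=\sqrt{n_0/q},\qquad T_+=\max(T,t_c)+\tau_0,\qquad d=T_+-t_c,\qquad\tau=T_+-t.$$
We only consider times with $\tau\ge\tau_0$. Write $D=D_{T_+}$, $\gamma=\gamma_{T_+}$, and
$$h(\omega)=\arg\frac{\omega-1}{\omega},\qquad g(\omega,\zeta)=\log\left|\frac{\omega-\bar\zeta}{\omega-\zeta}\right|,\qquad k_z(\lambda)=\frac{\operatorname{Im}z}{|z-\lambda|^2}.$$

Let $h_D$ be the bounded harmonic function on $D$ with boundary values $\pi$ on $(0,1)$ and $0$ elsewhere. Extend it by zero to $\mathbb H$. Its inward normal derivative defines the positive measure $\beta=(2\pi)^{-1}\partial_nh_D\,|d\zeta|$ on $\gamma$.

**Lemma 1.** *On $\mathbb H$ we have $h=h_D+\int g(\cdot,\zeta)\,\beta(d\zeta)$, and*
$$I:=\int h\,d\beta=\iint g\,d\beta\,d\beta=-\tfrac12\log\mathcal P(T_+).$$
*Moreover, $\beta(\gamma)\lesssim I\asymp\log(2+1/d)$, and $I\sim\frac32\log(1/d)$ as $d\to0$.*

Let $v_0=q^{-1/5}$. Form $\beta_0$ by removing from $\beta$ the two end arcs where $\operatorname{Re}\zeta\notin[0,1]$ and $\operatorname{Im}\zeta\le v_0$. Our test function is
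$$F_t(\lambda)=\int\arg(\Phi_t(\zeta)-\lambda)\,\beta_0(d\zeta),\qquad F_t'=\int k_{\Phi_t(\zeta)}\,\beta_0(d\zeta)>0 .$$

Consider ordered singular values $x_i$, with $\lambda_i=x_i^2$, that obey
$$dx_i=\frac{db_i}{\sqrt p}+V_i(x)\,dt+\frac{2\alpha}{p}x_iF_t'(x_i^2)\,dt,\tag{4}$$
$$V_i(x)=\frac1{2p}\Big[\frac{p-q}{x_i}+\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)\Big].$$
The $b_i$ are independent Brownian motions, and we call $\alpha\in[-1,1]$ the tilt. The process has rank $r+k$ if it starts from $r+k$ ones and $q-r-k$ zeros.

For $\alpha=0$, Eq. (4) has a unique strong solution from any ordered nonnegative starting point. For $t>0$ its coordinates are distinct and positive, and it has the law of the singular values of a matrix Brownian motion [18]. For fixed $q$ the extra drift is bounded and Lipschitz, so existence, uniqueness and absence of collisions persist for $\alpha\neq0$.

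Define the martingales
$$M_t^\omega=\frac2{\sqrt p}\sum_i\int_0^tx_i\,k_{\Phi_s(\omega)}(\lambda_i)\,db_i,\qquad N_t=\int M_t^\zeta\,\beta_0(d\zeta).$$
By Girsanov's theorem, the weight $\exp(-\alpha N_t-\alpha^2\langle N\rangle_t/2)$ removes the tilt.

**Proposition 2.** *Let the rank be $r+k$ with $k\in\{0,1\}$. Outside an event of probability $\exp(-n_0^{1/3000})$, we have $\langle N\rangle_t=I_t+o(I)$ with a deterministic $I_t\le I$. If $\alpha=0$, then also*
$$\sum_iF_T(\lambda_i(T))=a_q+kI+N_T+o(I),$$
*where $a_q$ is deterministic and does not depend on $k$.*

**Proposition 3.** *Take $n_0=(\log q)^{1/4}$ and $\alpha\in[0,1]$. Let $X$ have rank $r+1$ and tilt $\alpha-1$, and let $Y$ have rank $r$ and tilt $\alpha$. Drive both by the same Brownian motions. Then, at $t_1=T_+-3\tau_0$,*
$$q\,|X(t_1)-Y(t_1)|^2/\tau_0=o_{\mathbb P}(I).$$

These three statements are proved in Appendices A, B and C.

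**Proof of the Theorem.** In case (a), $I=-\frac12\log\mathcal P(T)+o(1)$, because $D_t$ deforms smoothly for $t>t_c$. In case (b), $I\sim-\frac32\log\max(\delta,q^{-1/2})$. Both statements hold for every allowed $n_0$. We must therefore obtain the errors $\operatorname{erfc}\sqrt{I/8}+o(1)$ and $e^{-I/8+o(I)}$, respectively.

*Upper bounds.* Choose $n_0$ so that the exceptional probability in Proposition 2 is at most $1/q$. Declare that the rank exceeds $r$ when
$$\sum_iF_T(\lambda_i)>a_q+I/2 .$$
The function $F_T$ is increasing, and the dynamics preserves order (Appendix C, Step 1). The worst ranks are thus $r$ and $r+1$.

Outside the exceptional event, an error requires $N_T\ge I/2-o(I)$ at rank $r$, or $-N_T\ge I/2-o(I)$ at rank $r+1$. The martingale central limit theorem gives the bound in (a). The exponential martingale inequality gives it in (b).

*Lower bounds.* Give $W_0$ Haar-distributed singular vectors and rank $r$ or $r+1$. The singular values of $W$ are then sufficient. For a test based on them, let $u(x)$ be the probability that it declares $r+1$, given the state $x$ of the untilted process at time $t_1$.

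Since $T-t_1\ge\tau_0$, comparing two Gaussian matrices with diagonal means gives
$$u(Y)+1-u(X)\ge\operatorname{erfc}\sqrt{p|X-Y|^2/(8\tau_0)}.\tag{5}$$
By Girsanov's theorem, the total error of the test equals
$$\mathbb E\Big[e^{-\alpha N^Y-\alpha^2\langle N^Y\rangle/2}\,u(Y)+e^{(1-\alpha)N^X-(1-\alpha)^2\langle N^X\rangle/2}\,(1-u(X))\Big],\tag{6}$$
with all processes evaluated at $t_1$.

In case (a), take $\alpha=1$. By Proposition 3 and Eq. (5), $u(X)\le u(Y)+o_{\mathbb P}(1)$. Hence (6) is at least
$$\mathbb E\min\big(1,e^{-N^Y-\langle N^Y\rangle/2}\big)-o(1)\ge\operatorname{erfc}\sqrt{I/8}-o(1).$$

In case (b), take $\alpha=1/2$. With probability tending to one, both weights in (6) are at least $e^{-I/8-o(I)}$, and the right side of (5) is $e^{-o(I)}$. This gives the matching bound. ∎

## V. Discussion

In the model studied here, the generalized BBP line is exactly where adjacent ranks become reliably distinguishable. On the line, each dyad of spectral distances between $q^{-3/4}$ and $1$ from the closing gap contributes a bounded amount of information. Their sum is $I\sim\frac34\log q$. The resulting exponent depends on neither the aspect ratio nor the rank ratio.

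The theorem does not cover square matrices, non-Gaussian noise, or unknown $\vartheta$ and $\sigma$. It also leaves open the crossover $r=o(q)$, where the $1/3$-law of [1] introduces another scale.

## Appendix A: Details on the Limiting Geometry

Constants in $\lesssim$ and $\asymp$ are independent of $q$. We write $S=|\omega-u_*|$. When two points $\omega,\zeta$ occur together, the symbols $v',S',z',\eta',\varphi',K'$ refer to $\zeta$.

*a. Characteristics.* Put $\nu_t(d\lambda)=\lambda\rho_t(d\lambda)$ and $U_t(z)=zG_t(z)-1=\int\nu_t(d\lambda)/(z-\lambda)$. For large $\omega$, Eq. (2) shows that $z_t=\Phi_t(\omega)$ satisfies
$$\dot z_t=1+c+2cU_t(z_t),\qquad \tfrac{d}{dt}G_t(z_t)=-c\,G_t(z_t)^2.\tag{A1}$$
Since $\operatorname{Im}U_t<0$, this flow can be run backward from every $z\in\mathbb H$. It defines an injective holomorphic map $\omega_t:\mathbb H\to\mathbb H$. Analytic continuation gives $\Phi_t\circ\omega_t=\mathrm{id}$ and extends (2).

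A forward trajectory therefore equals $\Phi_t(\omega)$ until it reaches $\mathbb R$. By (3), this happens at time $\mathsf t(\omega)$. Thus $\omega_t(\mathbb H)=\{\mathsf t>t\}$.

Let $\chi(\omega,\zeta)=vv'/|\omega-\bar\zeta|^2$. The Schwarz–Pick lemma says that $\omega_t$ contracts hyperbolic distances. Together with $g=-\frac12\log(1-4\chi)$, this gives
$$\chi(z_t,z_t')\le\chi(\omega,\zeta)\le g(\omega,\zeta)/2.\tag{A2}$$

Fix a large $R$ and let $\mathcal O=\{\omega\in\mathbb H:|\omega|\le R,\ \mathsf t(\omega)\ge t_c/2\}$. Write $\eta_t=\operatorname{Im}z_t$ and $\ell_t=\mathsf t(\omega)-t$. For $\omega\in\mathcal O$ and $t<\mathsf t(\omega)$,
$$\eta_t\asymp v\ell_t,\qquad-\dot\eta_t=2c|\operatorname{Im}U_t(z_t)|\asymp|\operatorname{Im}G_t(z_t)|\asymp v.\tag{A3}$$

Indeed, $1-t\kappa_-$ and $-\dot\eta_t/v$ are affine in $t$. Both are of order one at $t=0$ and at $t=\mathsf t(\omega)$. Also $|\operatorname{Im}G_t|=Av/|1+ctG_0|^2$. This denominator has no zero on the closure of the parameter set: a zero would be real and satisfy $\Phi_t'=c(1-c)t^2G_0'<0$, contrary to (3).

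*b. Level curves.* Off the real axis, $\kappa_+$ has a negative derivative in $\arg\omega$. On $(0,1)$, the functions $B$, $uA$ and $\sqrt A$ are positive and convex, with $B''>0$. Hence $\kappa_+''>0$ there, and $u_*$ is unique.

On each real half-line outside $[0,1]$, $\kappa_+$ has a negative outward derivative. This is immediate for $u>1$. For $u<0$, the only term that can increase is the part $|u|B$ of $|u|A$, and $(1+|u|)B$ decreases. Thus $u_*$ is the only critical point of $\mathsf t$ away from $0$ and $1$.

For $t>t_c$, it follows that $D_t$ is bounded by an interval $[e_-,e_+]$ containing $[0,1]$ and by the analytic arc $\gamma_t$. The arc meets $\mathbb R$ orthogonally. For $t<t_c$, the circle $|\omega|=u_*$ separates the two components.

By (3), $\Phi'_{t_c}$ has a zero of order exactly two at $u_*$. Using (3) again gives, for some $a\asymp1$,
$$\mathsf t(u_*+s+iv)=t_c+a(v^2-3s^2)+O(S^3).\tag{A4}$$
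On $\mathcal O$ we therefore have
$$|\nabla\mathsf t|\asymp S,\qquad|\Phi_t'|\lesssim|t-t_c|+S^2\lesssim\ell_t+S^2.\tag{A5}$$

Now let $t\ge t_c-o(1)$ be bounded. By (A4) and compactness, there is a constant $C_1$ such that, for $\omega\in\mathcal O$,
$$\mathsf t(\omega)\ge t,\ \ S^2\ge C_1(t_c-t)\quad\Longrightarrow\quad\operatorname{dist}(\omega,[0,1])\gtrsim S,\ \ h(\omega)\lesssim v/S.\tag{A6}$$

On $\gamma_t$ we have $S^2\gtrsim|t-t_c|$. Taking the gradient of (3) there gives $|\Phi_t'|\asymp Sv$, while $|\Phi_t''|\lesssim S$ nearby. Consequently, for $\zeta\in\gamma_t$ with height $v$ and $E=\Phi_t(\zeta)$,
$$dE\asymp Sv\,|d\zeta|,\qquad|\omega_t(z)-\zeta|\le v/2\ \text{ whenever }|z-E|\le c_1Sv^2.\tag{A7}$$

The function $U_t$ is bounded, so $\nu_t$ has a density. By (A3) this density is of order $v$ at such $E$, and it vanishes elsewhere. Near the outer edges $\lambda_\pm$ of the spectrum, $|E-\lambda_\pm|\asymp v^2$.

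Finally, $\gamma_t$ lies on an algebraic curve of bounded degree. Its length inside any disc is thus at most a constant times the radius. We use this in all integrals along $\gamma_t$.

*c. Proof of Lemma 1.* Around $\zeta\in\gamma$, take a disc whose radius is a small multiple of $S(\zeta)$. It misses $[0,1]$ by (A6). After rescaling, $\gamma$ is a uniformly analytic arc in this disc, by (A4) and (A5). Schwarz reflection extends $h_D$ across $\gamma$, and across $\mathbb R$ near $e_\pm$, to a bounded harmonic function. In a smaller disc we obtain
$$h_D(\omega)\lesssim\frac{v\operatorname{dist}(\omega,\gamma)}{S^2},\qquad\beta(d\zeta)\lesssim\frac{v'}{S'^2}|d\zeta|.\tag{A8}$$

The bounded function $h-h_D$ vanishes on $\mathbb R$ and has Laplacian $-2\pi\beta$. It is therefore the Green potential of $\beta$, as claimed.

In $D$, this function also equals $\operatorname{Im}\Psi$, where
$$\Psi(\omega)=\log\frac{(\omega-1)(\psi(\omega)-\psi(0))}{\omega(\psi(\omega)-\psi(1))}.$$
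Integrate its $v$-derivative over $[0,1]$. Since $\partial_vg(u,\zeta)=2k_\zeta(u)$, we get $2I=\Psi(1)-\Psi(0)=-\log\mathcal P(T_+)$.

By (A8), every dyadic annulus around $u_*$ has bounded $\beta$-mass, and $\gamma$ stays at distance $\gtrsim\sqrt d$ from $u_*$. Consider scales $\sqrt d\ll S\ll1$. By (A4), the rescaled domain converges to two wedges of angle $\pi/3$. In each wedge, $h_D$ converges to the unique bounded solution, which is $\pi$ minus three times the angle from the real axis. Reflection gives convergence of the derivatives too.

At these scales, $\beta$ is thus asymptotic to $\frac3{2\pi}\,dS/S$ on each of the two rays, while $h\to\pi$. Summing gives $I\sim3\log(1/\sqrt d)$. For $d\asymp1$, continuity and positivity give $I\asymp1$. ∎

## Appendix B: Green Function Estimates Near the Closing Gap

Hats denote empirical quantities for the process (4). For example, $\hat\nu=q^{-1}\sum_i\lambda_i\delta_{\lambda_i}$. Put $\Delta=\hat G-G$ and $L(z)=\sum_i\log(z-\lambda_i)$. Itô's formula at fixed $z$ gives
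$$dL=-\frac2{\sqrt p}\sum_i\frac{x_i\,db_i}{z-\lambda_i}-q\big[cz\hat G^2+(1-c)\hat G\big]dt+c\hat U'dt-4c\alpha\int\frac{F_t'\,d\hat\nu}{z-\lambda}\,dt.$$

Along a characteristic, this equation and its $z$-derivative become
$$d\operatorname{Im}L=dM^\omega+\alpha\,d\langle M^\omega,N\rangle+\operatorname{Im}\big[qcz(G^2-\Delta^2)+c\hat U'\big]dt,\tag{B1}$$
$$d\Delta=(c\Delta-2c\hat U')\Delta\,dt+\frac2{q\sqrt p}\sum_i\frac{x_i\,db_i}{(z-\lambda_i)^2}+\frac1p\Big[\hat U''+4\alpha\int\frac{F_t'\,d\hat\nu}{(z-\lambda)^2}\Big]dt.\tag{B2}$$

We allow an error factor that depends on the position of $\omega$. Define
$$m(\omega)=n_0+qS^4+(qv^4)^{-1},\qquad\varphi=m^\epsilon,\qquad\epsilon=10^{-3},\qquad K_t=q\eta_tv.$$
Call $(\omega,t)$ *admissible* if $\omega\in\mathcal O$, $t<\mathsf t(\omega)$ and $K_t\ge\varphi^4$. In that case $m\lesssim q$, earlier times are also admissible, and (A3) gives
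$$\int_0^t\frac{ds}{q\eta_s^2}\lesssim\frac1{K_t}.\tag{B3}$$

On the support of $\beta_0$ we have $\ell_t=\tau$. There, either $v\asymp S\gtrsim\sqrt{\tau_0}$, or $S\asymp1$ and $v\ge v_0$. In both cases
$$m\asymp qS^4,\qquad K_t\gtrsim m^{1/10}.\tag{B4}$$

**Lemma 4.** *For rank $r$ or $r+1$ and $|\alpha|\le1$, with probability at least $1-\exp(-n_0^{\epsilon/3})$,*
$$|\Delta_t(z_t)|\le\frac{\varphi}{q\eta_t}\quad\text{at all admissible }(\omega,t).\tag{B5}$$

*Proof.* Initially $|\Delta_0|\lesssim1/q$. Stop the process when equality first occurs in (B5). Choose a net in $\mathcal O$ with local hyperbolic spacing $m^{-4}$. For every $n\ge n_0$, it has $O(n^9)$ points with $m\le n$.

*Step 1: one characteristic.* Follow a net point while $K\ge\varphi^3$ and $|\Delta|\le\varphi/(q\eta)$. Then $|\operatorname{Im}\hat U|\lesssim v$ at this point, and likewise on the support of $\beta_0$.

The inequality $|z-\bar z'|\le|z-\lambda|+|z'-\lambda|$ gives
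$$\int k_zk_{z'}\,d\hat\nu\lesssim\chi(z,z')(1/\ell+1/\tau).$$
By (A2) and Lemma 1,
$$\int k_zF_t'\,d\hat\nu\lesssim\frac1\ell+\frac1\tau,\qquad\int F_t'^2\,d\hat\nu\lesssim\frac{\log q}\tau.\tag{B6}$$

We now bound the three source terms of (B2), integrated up to time $s$.

- The martingale has bracket $\lesssim q^{-2}\int_0^sv\eta^{-3}dt\lesssim(q\eta_s)^{-2}$.
- The term $\hat U''/p$ contributes $O(1/(q\eta_s))$.
- The tilt contributes $O(\log m/(q\eta_s))$, by (B6). Here we use that $\tau<\ell/2$ is possible only when $\tau_0\le\tau\lesssim S^2$.

Apply the exponential martingale inequality on the $O(\log q)$ dyadic ranges of $\eta_s$. Except with probability $O(\log q)\exp(-\varphi^{1/2}/C)$, the initial value and the three sources are bounded for all $s$ by
$$\mathcal B_s=C\varphi^{1/4}/(q\eta_s).$$

Since $|\hat U'|\le|\operatorname{Im}\hat U|/\eta$, the coefficient of $\Delta$ in (B2) has modulus at most $|\dot\eta|/\eta+C\varphi/(q\eta^2)$. Gronwall's lemma and (B3) yield
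$$|\Delta_t|\lesssim\mathcal B_t+\frac1{\eta_t}\int_0^t\mathcal B_s|\dot\eta_s|\,ds\lesssim\frac{\varphi^{1/4}\log q}{q\eta_t}.\tag{B7}$$
If $m\ge(\log q)^{8/\epsilon}$, this is at most $\varphi^{1/2}/(q\eta_t)$.

*Step 2: removing the logarithm.* Suppose $m<(\log q)^{8/\epsilon}$. Call a time *early* if $\ell\ge q^{-1/2}(\log q)^{100/\epsilon}$. At early times, $S^2\ll t_c-t\asymp\ell\lesssim\tau$.

On a real interval of length $\asymp\sqrt\ell$ around $u_*$, we have $\mathsf t>t$ and $\Phi_t'\asymp\ell$. Its image contains no point of $\operatorname{supp}\nu_t$. Since $|z-\Phi_t(u_*)|\lesssim\ell S$, the point $z$ is at distance $\gtrsim\ell^{3/2}$ from that support.

Next we use the kernel identity
$$2k_z-k_{z+i\eta}\asymp\eta^3|z-\lambda|^{-4}.\tag{B8}$$
At early times both $z$ and $z+i\eta$ come from admissible points, by Schwarz–Pick. Therefore
$$\int\frac{d\hat\nu}{|z-\lambda|^4}\lesssim\frac v{\eta^3}\Big(\frac{v^2}\ell+\frac\varphi K\Big)\lesssim\frac{v}{\eta^3(\log q)^{20}}.$$

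This improves the martingale bracket directly. It improves the two drift terms by Cauchy–Schwarz and the second bound in (B6). At early times we may thus take
$$\mathcal B_s=C/q+C\varphi^{1/4}/(q\eta_s\log q),$$
with the same bound on the exceptional probability.

During the remaining times, $\ell\gtrsim(qv^2)^{-1}\ge(qm)^{-1/2}$, so $\eta$ changes only by a power of $\log q$. The factor $\log q$ in (B7) is therefore replaced by $\log\log q$. Since $m\ge n_0$, we again obtain $|\Delta_t|\le\varphi^{1/2}/(q\eta_t)$.

*Step 3: all points.* The exceptional probabilities sum over the net to at most $\exp(-n_0^{\epsilon/3})$.

By (A5), near an admissible point $\Phi_t$ expands hyperbolic distances by at most $C(1+qS^2v^2/K)\lesssim m$. Each admissible $z$ is thus within hyperbolic distance $O(m^{-3})$ of the image of a net point.

If $K\le m^2$, Harnack's inequality and $|\hat G'|\le|\operatorname{Im}\hat G|/\eta$ show that $\Delta$ differs between the two points by $O(vm^{-3})=O(1/(q\eta))$.

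If $K>m^2$, then $S=o(1)$, and the unit hyperbolic disc around $z$ is admissible. Cauchy's estimate and (B5) bound the difference by $O(m^{-3}\varphi/(q\eta))$.

In both cases (B5) is strict, so the stopping never occurs. ∎

**Proof of Proposition 2.** We work on the event of Lemma 4. The definition of $M^\omega$ and Eq. (A1) give
$$\frac d{dt}\langle M^\omega,M^\zeta\rangle=4c\int k_zk_{z'}\,d\hat\nu,\qquad-\frac d{dt}g(z_t,z_t')=4c\int k_zk_{z'}\,d\nu_t.$$

For admissible $\omega$ and $\zeta\in\operatorname{supp}\beta_0$, the two right sides differ by at most
$$C\chi(z,z')\Big(\frac\varphi{q\eta^2}+\frac{\varphi'}{q\eta'^2}\Big).$$
If $z$ and $z'$ are hyperbolically separated, this follows from partial fractions. The residue of $k_zk_{z'}$ at $z$ has modulus $\eta'/(2|z-z'||z-\bar z'|)$, and similarly at the other poles. If they are close, use Cauchy's formula on a small hyperbolic circle around both, and on its mirror image. That circle is admissible by (B4).

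Integrating in time with (A2) and (B3) yields
$$\langle M^\omega,M^\zeta\rangle_t=g(\omega,\zeta)-g(z_t,z_t')+O\Big(\chi(\omega,\zeta)\Big[\frac\varphi{K_t}+\frac{\varphi'}{K_t'}\Big]\Big).\tag{B9}$$
Integrate both variables against $\beta_0$. The main term is deterministic and at most $I$. The error is $o(I)$ by (A2) and (B4).

For $\alpha=0$, integrate (B1) against $\beta_0$. By (B5) and Cauchy's estimate, the random part of the drift contributes $O(\int\varphi^2K_T^{-1}d\beta_0)=o(I)$. The deterministic drift does not depend on $k$. The initial value depends on $k$ through $k\int h\,d\beta_0=kI+O(v_0^3)$. ∎

## Appendix C: Details on the Coupling

We prove Proposition 3. Introduce a third process $Z$, with rank $r$ and tilt $\alpha-1$, driven by the same Brownian motions.

*Step 1: order and dissipation.* For two configurations with difference $w=x-y$,
$$V_i(x)-V_i(y)=\sum_{j\ne i}a_{ij}(w_j-w_i)-a_iw_i,$$
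where $a_i>0$ and
$$a_{ij}=\frac1{2p}\Big[\frac1{(x_i-x_j)(y_i-y_j)}-\frac1{(x_i+x_j)(y_i+y_j)}\Big]>0.$$
The noise cancels in $w$. Gronwall's lemma, applied to the squared norm of its negative part, shows that solutions increase with their initial data and with the tilt. In particular, $Z\le X$ and $Z\le Y$.

The same identity shows that each process stays within Euclidean distance $O(\sqrt{\langle N\rangle/q})$ of its untilted version. This distance is $o_{\mathbb P}(1)$ by Proposition 2. The untilted version dominates the rank-zero process.

The singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q-s,\sqrt p+\sqrt q+s]$ except with probability $2e^{-s^2/2}$ [19]. Apply this on a fine time grid. With probability tending to one, all coordinates of $X,Y,Z$ then lie in a fixed compact subset of $(0,\infty)$ for $t\ge t_c/2$.

From now on $w=X-Y$. Extend all vectors oddly to negative indices, and put
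$$\mathcal D_i=\sum_{1\le|j|\le q,\ j\ne i}\frac{(w_i-w_j)^2}{(X_i-X_j)(Y_i-Y_j)},\qquad Q=\langle N^X\rangle+\langle N^Y\rangle.$$
Summation by parts in (4) gives
$$\frac d{dt}|w|^2\le-\frac1{2p}\sum_{i=1}^q\mathcal D_i+C|w|\sqrt{\dot Q/q}.\tag{C1}$$

*Step 2: the difference on mesoscopic scales.* Let $f=L^X-L^Z$ and
$$J^X=\operatorname{Im}f=\sum_i\int_{Z_i^2}^{X_i^2}k_z\,d\lambda\ge0.$$
Define $J^Y$ in the same way. The following estimates hold for both pairs.

Positivity gives $|f'|\le J/\eta$ and $|f''|\le2J/\eta^2$. Apart from the tilts, the difference of the drifts in (B1) is the imaginary part of
$$-cz(\Delta^X+\Delta^Z)f'+(zf')'/p=O\big(\varphi J/(q\eta^2)\big).$$

For the martingale, we use $\partial_x[xk_z(x^2)]=k_z+2x^2k_z'$, the bound $\sqrt\lambda|k_z'|\lesssim k_z/\eta$, and
$$\Big(\int_a^bk_z(x^2)\,dx\Big)^2\le\frac1\eta\int_{a^2}^{b^2}k_z\,d\lambda\qquad(0\le a\le b).$$
They show that the bracket of the martingale difference grows at rate $O\big(q^{-1}(J^2/\eta^2+J/\eta)\big)$.

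Note that $h(\omega)\gtrsim v\gtrsim\eta$ on $\mathcal O$. As long as $J\lesssim h$, the integrated drift above is $O(h\varphi/K)$ and the bracket is $O(h^2/K)$.

Initially $J^X=h$ and $J^Y=0$. By (B9), the tilts add $o(h)$ to $J^X$ and at most $h+o(h)$ to $J^Y$. On the events of Lemma 4, the probability that either quantity reaches $3h$ at an admissible time is therefore at most $C\exp(-\varphi^4/C)$.

Sum this over the net of Lemma 4 and apply Harnack's inequality. With probability tending to one,
$$J^X,J^Y\lesssim h(\omega)\quad\text{at all admissible points with }K\ge\varphi^5.\tag{C2}$$

Let $\mathcal G$ be the intersection of the high-probability events obtained so far. On $\mathcal G$, Eqs. (B1) and (B9) and Lemma 1 give
$$\operatorname{Im}(L^X-L^Y)(z_t)=h_D(\omega)+\int g(\omega,\cdot)\,d(\beta-\beta_0)+\int g(z_t,z_t')\,d\beta_0+\mathcal M_t(\omega)+O\Big(\frac{h\varphi}K+\mathcal R\Big).\tag{C3}$$
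Here $\mathcal R=\int\chi(\omega,\zeta)\varphi'K'^{-1}\,d\beta_0$, and $\mathcal M$ is the difference of the martingales $M^\omega$ of $X$ and $Y$. By Itô's formula $\mathcal M_t$ is harmonic in $\omega$. Its bracket bound gives
$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal M_t(\omega)^2]\lesssim h^2/K_t.\tag{C4}$$

*Step 3: classifying the indices.* Fix a time with $3\tau_0\le\tau\le q^{-0.49}$. Put $n=q\tau^2$ and $\Gamma=n^{1/4}$, and let $C_2$ be a large constant.

Call $E=\Phi_t(\zeta)$, with $\zeta\in\gamma_t$, *regular* if $S(\zeta)\ge C_2\sqrt\tau$ and $\zeta$ is not on one of the two outer end arcs of height $4v_0$. For regular $E$, let $v,S$ refer to $\zeta$, and put $l=Sv^2$. Then $S^2\gtrsim\tau+d$ and $v\tau/\Gamma\ll l$.

By (A7), points within $c_1l$ of $E$ have preimages with comparable $v$ and $S$. At heights $\gtrsim v\tau/\Gamma$ they satisfy (B4), by the same two cases as before. Hence (B5) and (C2) apply to them.

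The other real points are of two kinds.

- *Central* points lie within $O(\tau^{3/2})$ of $\Phi_t(u_*)$. They include the gap, if there is one, and exist only when $d\lesssim\tau$.
- *Outer* points lie outside $[\lambda_-,\lambda_+]$ or within $O(v_0^2)$ of its ends.

We classify an index $i$ by the type of $Z_i^2$. All pathwise bounds below hold on $\mathcal G$.

We first show that, for regular $E$,
$$Z_i^2\le E\quad\Longrightarrow\quad X_i^2,\,Y_i^2\le E+c_1l/2.\tag{C5}$$
Let $E_1=E+c_1l/8$. For a large constant $H$, put $\eta=c_1l/(8H)$. By (B5), $\int k_{E_1+i\eta}\,d\hat\nu^Z\asymp v$. The part with $|\lambda-E_1|\ge H\eta$ is at most $(2/H)\int k_{E_1+iH\eta}\,d\hat\nu^Z\lesssim v/H$.

Thus $(E,E+c_1l/4)$ contains $\gtrsim qvl\to\infty$ of the $Z_j^2$. If (C5) failed, the intervals of all these indices would cover $[E+c_1l/4,E+c_1l/2]$. Then $J(E+ic_1l/2)$ would be unbounded, contrary to (C2).

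*Step 4: central and outer indices.* Apply (C5) and (B5) at a regular point just to the right of the central region. There $v\asymp\sqrt\tau$ and $l\asymp\tau^{3/2}$. We find $O(n)$ central indices, each with $|w_i|\lesssim\tau^{3/2}$. Therefore
$$\sum_{\rm central}w_i^2\lesssim\frac\tau q\,n^2\,\mathbf 1_{d\le C\tau}.\tag{C6}$$

To count the outer indices, integrate the kernel (B8) with $\eta=v_0^2$ over the outer points in a large fixed interval. The square-root decay of $\nu_t$ gives a deterministic contribution $O(\eta^{3/2})$. The error from (B5) is $O(q^\epsilon/(q\eta))$. There are thus $O(q^{2/5+\epsilon})$ outer indices.

For an outer index, choose $\eta\le v_0^2$ so that $z=Z_i^2+i\eta$ has $K=q^{6\epsilon}$. Its preimage has $S\asymp1$, and (A3) and (A6) give $h\lesssim v\lesssim v_0$. By (C2),
$$\arctan\frac{X_i^2-Z_i^2}{\eta}\le J^X(z)\lesssim v=o(1),$$
and likewise for $Y$. Hence $|w_i|\lesssim\eta v=q^{-1+6\epsilon}$, and
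$$\sum_{\rm outer}w_i^2\lesssim q^{-8/5+13\epsilon}\le\frac\tau q\,q^{-1/20}.\tag{C7}$$

*Step 5: regular indices.* For a regular index $i$, take $\eta=v\tau/\Gamma$ and define
$$\Theta^X(s)=\sum_{1\le|j|\le q}\arg(s+i\eta-X_j)=\operatorname{Im}L^X\big((s+i\eta)^2\big).$$
Define $\Theta^Y$ similarly. By (C5) and (B5), both functions have derivative $\asymp-qv$ between $X_i$ and $Y_i$.

The differences $X_i-X_j$ and $Y_i-Y_j$ have the same sign. The subtraction formula for the arctangent and Cauchy–Schwarz therefore give
$$|\Theta^X(X_i)-\Theta^Y(Y_i)|\le\sum_j\frac{\eta|w_i-w_j|}{(X_i-X_j)(Y_i-Y_j)+\eta^2}\lesssim\sqrt{q\eta v\,\mathcal D_i}.$$
In the last step we used $(ab+\eta^2)^{-1}\le(a^2+\eta^2)^{-1}+(b^2+\eta^2)^{-1}$ for $ab\ge0$. With $z_i=(Y_i+i\eta)^2$, it follows that
$$w_i^2\lesssim\frac\tau{\Gamma q}\mathcal D_i+\frac{|\operatorname{Im}(L^X-L^Y)(z_i)|^2}{q^2v^2}.\tag{C8}$$

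We bound the terms of (C3) at $\omega=\omega_t(z_i)$.

(i) If $\omega\in D$, its lifetime is within $\tau$ of $T_+$. By (A5) it lies within $O(\tau/S)$ of $\gamma$. Hence (A8) gives $h_D(\omega)\lesssim\tau/S^2$.

(ii) We have $\int v'\,d(\beta-\beta_0)\lesssim v_0^3$ and $g\le2vv'/|\omega-\zeta|^2$. The point $\omega$ either has height at least $2v_0$ or is at distance $\asymp1$ from the removed arcs. Their contribution is $O(v_0^2)$.

(iii) The remaining lifetime of $\omega$ is $\asymp\tau/\Gamma$, while that of $\zeta\in\gamma$ is $\tau$. By (A3) and Schwarz–Pick, $z_i$ and $z_t'$ are hyperbolically separated. Thus $g(z_i,z_t')\lesssim\eta k_{z_t'}(Y_i^2)$, and the third term of (C3) is $O(\eta F_t'(Y_i^2))$. Summed over $i$, it contributes $O(\tau^2\dot Q/(\Gamma^2q))$ to (C8).

(iv) By (A6), $h\varphi/K\le h/\sqrt K\lesssim S^{-1}\sqrt{\Gamma/(q\tau)}$.

(v) By (A8) and (B4),
$$\mathcal R\lesssim\frac1{q\tau}\int_\gamma\frac v{|\omega-\bar\zeta|^2}\frac{(qS'^4)^\epsilon}{S'^2}|d\zeta|\lesssim\frac{n_0^\epsilon}{q\tau S\sqrt{\tau_0}}\le\frac1{S\sqrt{q\tau}}.$$
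For $S'\ge S/2$ we used $\int v|\omega-\bar\zeta|^{-2}|d\zeta|\lesssim1$. For $S'<S/2$ we used $|\omega-\bar\zeta|\gtrsim S$. In both ranges, $S,S'\gtrsim\sqrt{\tau_0}$.

To sum the terms other than (iii), cover the neighborhood of the regular set allowed by (C5) with deterministic intervals of local length $\asymp\eta$. Each contains $O(q\eta v)$ of the $Y_i^2$. By the mean-value inequality, (C4) also bounds the supremum of $\mathcal M_t^2$ over the box at height $\asymp\eta$ above each interval.

By (A7), sums with weight $(qv)^{-2}$ are then bounded by integrals with weight $q^{-1}S\,|d\zeta|$. The expected contribution of these terms on $\mathcal G$ is at most a constant times
$$\frac1q\int_{\gamma_t,\ S^2\gtrsim\tau+d}\Big(\frac{\tau^2}{S^4}+v_0^4+\frac\Gamma{q\tau S^2}\Big)S\,|d\zeta|\lesssim\frac\tau q\Big(\frac\tau{\tau+d}+q^{-1/20}+\frac{\Gamma I}n\Big).\tag{C9}$$

*Step 6: integration in time.* Combine (C6)–(C9) with (C1), and use Young's inequality on the last term of (C1). On $\mathcal G$,
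$$\frac d{dt}|w|^2\le-\frac{c_2\Gamma}\tau|w|^2+\frac{C\Gamma}\tau\Sigma_t+\frac{C\tau}{\Gamma q}\dot Q,$$
where $\Sigma_t\ge0$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal G}\Sigma_t]\lesssim\frac\tau q\Big(n^2\mathbf 1_{d\le C\tau}+\frac\tau{\tau+d}+q^{-1/20}+\frac{\Gamma I}n\Big).$$

Integrate from $\tau=q^{-0.49}$ to $\tau=3\tau_0$. Since $\Gamma\propto\sqrt\tau$, the integrating factor is $\exp[-2c_2(\Gamma-\Gamma_1)]$, where $\Gamma_1\asymp n_0^{1/4}$ is the final value of $\Gamma$.

This factor makes the initial value $|w|^2=O(q)$ smaller than any power of $q$. It also dominates every fixed power of $\Gamma/\Gamma_1$. Finally, $Q\lesssim I$ by Proposition 2. We conclude that
$$\frac q{\tau_0}\,\mathbb E\big[\mathbf 1_{\mathcal G}|w(t_1)|^2\big]\lesssim n_0^2\,\mathbf 1_{d\le q^{-1/4}}+q^{-1/20}+I\,n_0^{-1/4}.$$
When the first term is present, $I\asymp\log q$ while $n_0^2=(\log q)^{1/2}$. The right side is therefore $o(I)$ in all cases. Markov's inequality completes the proof. ∎
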